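# Interior Proximal Methods of Finite Length in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask on which convex sets $\Omega$ the Bregman kernel of the interior proximal method for convex vector optimization can be chosen so that every bounded generated sequence has finite length. Kernels are taken to be Legendre, continuous on $\Omega$ and supercoercive. For a compact semialgebraic convex set with nonempty interior, such a kernel exists if and only if the set is polyhedral near each of its non-extreme points. In that case a fractional integral of any self-concordant barrier, of small enough order, is such a kernel, and the length bound is independent of the objective, the ordering cone and the regularization parameters. Necessity holds for all closed convex sets with nonempty interior, through examples whose regularization parameters may tend to zero. In particular, no kernel works on a nonpolyhedral cone.

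**Keywords:** *Interior proximal methods, vector optimization, nonpolyhedral sets, self-contracted sequences, finite length.*

## 1 Introduction

Fix a pointed closed convex cone $C\subset\mathbb R^m$ with interior points. Write $y\preceq y'$ when $y'-y\in C$, and $y\prec y'$ when $y'-y\in\operatorname{int}C$. Given a closed convex set $\Omega\subset\mathbb R^n$ with nonempty interior and a $C$-convex, positively lower semicontinuous map $F:\Omega\to\mathbb R^m$, the problem

$$(VOP)\qquad C-\min\{F(x):x\in\Omega\}$$

asks for a weakly efficient point, that is, an $x^*\in\Omega$ such that no $x\in\Omega$ has $F(x)\prec F(x^*)$.

Villacorta and Oliveira (2009) combined the vector proximal method of Bonnel et al. (2005) with the proximal distances of Auslender and Teboulle (2006). For the Bregman distance $D$ of a kernel $h$, their exact method reads

$$x^{k+1}\in C-\operatorname{argmin}_{\rm w}\{F(x)+\beta_kD(x,x^k)e_k:x\in\Omega_k\},\qquad \Omega_k=\{x\in\Omega:F(x)\preceq F(x^k)\}.\tag{1}$$

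Their aim was an interior method that behaves like the Euclidean one on nonpolyhedral sets. To obtain convergence they imposed the modified convergence sensing condition of Kaplan and Tichatschke (2007). A modification is unavoidable: among compact sets, the classical condition holds only on polytopes (Pauwels, 2023).

The Euclidean proximal method does more than converge. Its bounded sequences have finite length $\sum_k\|x^{k+1}-x^k\|$, with a bound depending only on their diameter and the dimension. This follows from the theory of self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015; Böhm and Daniilidis, 2022). That theory now covers normed spaces (Stepanov and Teplitskaya, 2017), compact parts of Riemannian manifolds (Daniilidis et al., 2018) and many metric spaces (Zolotov, 2018). It does not cover interior methods, whose distances are asymmetric and singular at the boundary.

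For such methods, Chen et al. (2026) prove finite length with separable kernels under a scaled Kurdyka–Łojasiewicz inequality on the objective. Bolte and Pauwels (2022) show that a badly chosen kernel can destroy even convergence. This leaves a question about the feasible set alone: which sets admit a kernel that gives finite length for all convex problems?

We answer it for compact semialgebraic sets (Theorem 4.3). *Such a kernel exists if and only if $\Omega$ is polyhedral near each of its non-extreme points.* Both implications hold more generally.

(i) Let $\Omega$ be compact, with $0\in\operatorname{int}\Omega$, and suppose that outside finitely many supporting hyperplanes its boundary satisfies a uniform convexity condition of power type (Assumption G). For every self-concordant barrier $B$ of $\Omega$ and every small $\alpha>0$, the kernel

$$h(x)=\int_0^1\tau^{\alpha-1}B\big((1-\tau)x\big)\,d\tau\tag{2}$$

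makes (1) converge to a weakly efficient point, with a length bound independent of $F$, $C$, $\beta_k$ and $e_k$ (Theorem 4.1). No smoothness of the boundary and no sensing condition is used.

(ii) If $\Omega$ fails to be polyhedral near one non-extreme point, then for *every* kernel there are a Lipschitz convex scalar objective and parameters $\beta_k\in(0,1]$ for which (1) has infinite length (Theorem 4.2).

Thus a good kernel exists on every strictly convex semialgebraic body and on its full-dimensional intersections with polyhedra. None exists on a circular cylinder or on a nonpolyhedral cone, such as the second-order and semidefinite cones.

Section 2 collects preliminary material and proves a local length estimate. Section 3 states the assumptions and studies the kernel (2). Section 4 contains the main theorems for the exact method, and Section 5 treats the inexact one.

## 2 Preliminaries

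We write $a\lesssim b$ if $a\le cb$ for a constant $c$ whose dependence is specified in each context, and $a\asymp b$ if $a\lesssim b\lesssim a$. The closed unit ball is $\mathbb B$. A convex set is *polyhedral near* $x$ if it coincides with a polyhedron in a neighbourhood of $x$. The cone of feasible directions at $x\in\Omega$ is $\mathcal R(x)=\bigcup_{\lambda>0}\lambda(\Omega-x)$.

### 2.1 Proximal distances

**Definition 2.1** *A **kernel** for $\Omega$ is a continuous convex function $h:\Omega\to\mathbb R$, strictly convex and $C^1$ on $\operatorname{int}\Omega$, such that $\|\nabla h(x)\|\to\infty$ as $x$ tends to a boundary point and $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its Bregman distance is $D(b,x)=h(b)-h(x)-\langle\nabla h(x),b-x\rangle$.*

The growth condition is void for compact $\Omega$. We use the identities

$$D(b,x)-D(b,y)=D(y,x)+\langle\nabla h(y)-\nabla h(x),b-y\rangle,\tag{3}$$

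$$\langle\nabla h(y)-\nabla h(x),b-b'\rangle=D(b,x)-D(b,y)-D(b',x)+D(b',y).\tag{4}$$

**Lemma 2.1** [Bauschke and Borwein, 1997] *Let $K$ be a closed convex set meeting $\operatorname{int}\Omega$, and let $x\in\operatorname{int}\Omega$. Then $D(\cdot,x)$ has a unique minimizer $p=\Pi_Kx$ on $K\cap\Omega$, called the projection of $x$. It lies in $\operatorname{int}\Omega$ and satisfies*

$$\langle\nabla h(p)-\nabla h(x),b-p\rangle\ge0\qquad\forall\,b\in K.\tag{5}$$

**Lemma 2.2** *If, in addition, closed convex sets $K_i$ decrease to $K$ and $x_i\to x$, then $\Pi_{K_i}x_i\to\Pi_Kx$.*

**Proof.** We have $D(\Pi_{K_i}x_i,x_i)\le D(\Pi_Kx,x_i)$. So the projections are bounded, and each of their cluster points minimizes $D(\cdot,x)$ on $K\cap\Omega$. □

**Lemma 2.3** [Nesterov and Nemirovskii, 1994; Nesterov, 2004, Chapter 4] *A compact $\Omega$ has a $\nu$-self-concordant barrier for some $\nu\ge1$. For any such barrier $B$ and $y\in\operatorname{int}\Omega$, the norm $\|v\|_y=\langle\nabla^2B(y)v,v\rangle^{1/2}$ satisfies:*

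(B1) *if $\|v\|_y<1$, then $y+v\in\operatorname{int}\Omega$ and $(1-\|v\|_y)\|\cdot\|_y\le\|\cdot\|_{y+v}\le(1-\|v\|_y)^{-1}\|\cdot\|_y$;*

(B2) *if $y+v$ and $y-v$ belong to $\Omega$, then $\|v\|_y\le3\nu$;*

(B3) $|\langle\nabla B(y),v\rangle|\le\sqrt\nu\,\|v\|_y$.

### 2.2 Self-contracted sequences and related results

**Definition 2.2** *A finite sequence $x^0,\dots,x^K$ in $\operatorname{int}\Omega$ is **self-contracted with defects** $A_0\le\dots\le A_K$ if*

$$\sqrt{D(x^l,x^{k'})}\le\sqrt{D(x^l,x^k)}+A_{k'}-A_k\qquad(k\le k'\le l).$$

*We put $d(k,l)=\sqrt{D(x^l,x^k)}+2(A_l-A_k)$ for $k\le l$, and call $\max d$ the **radius** of the sequence.*

The function $d(k,l)$ is nonincreasing in $k$. Subsequences are again self-contracted, with no larger radius. For the exact method the defects will be zero.

The next lemma adapts the weighted potential argument of (Zolotov, 2018; Lemma 11) to a setting with neither symmetry nor a triangle inequality.

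**Lemma 2.4** *Let $d(k,l)\ge0$, $0\le k\le l\le K$, be nonincreasing in $k$. Let $N\ge3$ and $0<\varepsilon\le1$. Suppose that there are no indices $q_1<\dots<q_N$ and positive numbers $\rho_1,\dots,\rho_N$ with*

$$\begin{gathered}\rho_j\le d(q_i,q_j)\le2\rho_j,\quad\rho_i\le2\rho_j\qquad(i<j),\\ d(q_i,q_k)-d(q_j,q_k)\le\varepsilon\rho_j\qquad(i<j<k).\end{gathered}\tag{6}$$

*Then $\sum_kd(k,k+1)\le N^2(1+2N/\varepsilon)^N\max d$.*

**Proof.** Put $\gamma=(1+2N/\varepsilon)^{-1}$ and $\rho(k,l)=\max_{k<q\le l}d(k,q)$. Consider lists $K=l_0>l_1>\dots>l_s$. For $1\le a\le s$ let $\rho_a=\rho(l_a,l_{a-1})$, and let $q_a$ be the first index attaining this maximum. Define

$$v_a=\rho_a+\sum_{c<a}[d(l_a,q_c)-d(l_{a-1},q_c)],\qquad \Phi=\sum_{a=1}^s\gamma^av_a,$$

and, for $1\le a<b\le s$,

$$g(a,b)=[\rho(l_b,l_{a-1})-\rho_a]+\sum_{c<a}[d(l_b,q_c)-d(l_a,q_c)].$$

All brackets are nonnegative, and

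$$\sum_{c\le a}[d(l_b,q_c)-d(l_a,q_c)]\le g(a,b).\tag{7}$$

Call the list *stable* if

$$g(a,b)<\tfrac\varepsilon2\,\rho(l_b,l_a)\qquad\text{for all }a<b.\tag{8}$$

We claim that a stable list has $s<N$. For $a<b$, (8) gives $0<\rho(l_b,l_a)\le\rho(l_b,l_{a-1})\le2\rho_a$. Hence, if $s\ge2$, all $\rho_a$ are positive, $\rho_b\le2\rho_a$, and $\rho_a\le d(q_b,q_a)\le2\rho_a$. For $c<a<b$, (7) and (8) give

$$d(q_b,q_c)-d(q_a,q_c)\le d(l_b,q_c)-d(l_{a-1},q_c)\le g(a-1,b)\le\varepsilon\rho_a.$$

So $q_s<\dots<q_1$ satisfy (6) after relabelling, and the claim follows.

Starting from the list $(K)$, we repeatedly append $l_s-1$ and restore stability, until the last entry is $0$. Appending the entry $k$ raises $\Phi$ by at least $\gamma^Nd(k,k+1)$. Afterwards (8) can fail only for pairs $(a,s)$. If it fails for such a pair, replace $l_a$ by $l_s$ and delete the later entries. This raises $v_a$ by $g(a,s)$. By telescoping and (7), the deleted terms satisfy

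$$\sum_{b>a}v_b=\sum_{c\le a}[d(l_s,q_c)-d(l_a,q_c)]+\sum_{c>a}d(l_s,q_c)\le g(a,s)+N\rho(l_s,l_a)\le\gamma^{-1}g(a,s).$$

So $\Phi$ does not decrease. In the shorter list, (8) can again fail only for pairs involving the last entry, so finitely many such operations restore stability. At the end, $\gamma^N\sum_kd(k,k+1)\le\Phi\le N^2\max d$. □

**Proposition 2.1** *Let $U\subset\operatorname{int}\Omega$ be open and convex, let $t_1,\dots,t_r$ be affine functions positive on $U$, and let $Q$ be positive definite. Let $0<\alpha<1$ and $\kappa\ge1$. Suppose that $h$ is $C^2$ on $U$ and*

$$\kappa^{-1}\le\frac{\langle\nabla^2h(x)v,v\rangle}{\langle Qv,v\rangle+\sum_it_i(x)^{\alpha-2}\langle\nabla t_i,v\rangle^2}\le\kappa\qquad(x\in U,\ v\ne0).\tag{9}$$

*Then every self-contracted sequence in $U$ of radius $R$ satisfies $\sum_kd(k,k+1)\lesssim R$. The constant depends only on $n,r,\alpha,\kappa$.*

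**Proof.** By Lemma 2.4 it suffices to exclude (6) for some $\varepsilon\le1/4$ and $N$ depending only on $n,r,\alpha,\kappa$. The implicit constants below do not depend on $\varepsilon$ or $N$.

Suppose that (6) holds. Since $d(q_i,q_k)-d(q_j,q_k)\ge A_{q_j}-A_{q_i}$, we have $A_{q_j}-A_{q_i}\le\varepsilon\rho_j$ for $i<j<N$. Hence the points $y_j=x^{q_j}$, $j<N$, satisfy

$$\begin{gathered}\rho_j^2/4\le D(y_j,y_i)\le4\rho_j^2\qquad(i<j),\\ |D(y_k,y_i)-D(y_k,y_j)|\le4\varepsilon\rho_j\rho_k\qquad(i<j<k).\end{gathered}\tag{10}$$

Also, Taylor's formula and (9) give, for $p,p'\in U$,

$$\|Q^{1/2}(p'-p)\|+\sum_i\max\{t_i(p),t_i(p')\}^{\alpha/2-1}|t_i(p')-t_i(p)|\lesssim\sqrt{D(p',p)}.\tag{11}$$

Colour each pair $j<k$ by the set $\{i:t_i(y_k)\le t_i(y_j)/2\}$. Given $L\ge2$, Ramsey's theorem provides, for $N$ large, $L+2n+2$ points whose pairs all have the same colour $Z$. We keep only these points and relabel them. For $i\in Z$, (11) gives $t_i(y_1)^{\alpha/2}\lesssim\rho_2$, and $t_i$ is at least halved at each step. We can therefore choose $L$, in terms of $\varepsilon$, so that

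$$t_i(y_j)^{\alpha/2}\le\varepsilon\rho_k\qquad(i\in Z,\ j,k>L).$$

For $a=1,\dots,n+1$ put

$$p_a=y_{L+2a-1},\quad p'_a=y_{L+2a},\quad\lambda_a=\rho_{L+2a},\quad\Delta_a=p'_a-p_a,\quad x_a(s)=p_a+s\Delta_a.$$

Let $Jv=(Q^{1/2}v,\langle\nabla t_1,v\rangle,\dots,\langle\nabla t_r,v\rangle)$. Let $W(x)$ be the diagonal matrix with $n$ entries $1$ followed by the entries $t_i(x)^{\alpha/2-1}$. By (9), $\nabla^2h=J^TWMWJ$ for a symmetric matrix $M(x)$, continuous in $x$, with spectrum in $[\kappa^{-1},\kappa]$. Indeed, this equation determines $M$ as a form on the range of $WJ$, and we take the identity on the orthogonal complement.

Set $v_{ab}(s)=W(x_a(s))J\Delta_b$. Write $v_{ab}=v'_{ab}+v''_{ab}$, where $v''_{ab}$ keeps only the coordinates indexed by $Z$. For $i\in Z$ we have $t_i(x_a(s))\ge(1-s)t_i(p_a)$. For $i\notin Z$ we have $t_i(x_a(s))\ge\frac s2\max\{t_i(p_a),t_i(p'_a)\}$. Together with (11), this yields

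$$\|v'_{aa}(s)\|\lesssim\lambda_as^{\alpha/2-1},\qquad\|v''_{aa}(s)\|\lesssim\varepsilon\lambda_a(1-s)^{\alpha/2-1}.\tag{12}$$

In particular $\int_0^1\|v_{aa}\|\,ds\lesssim\lambda_a$. Consider the matrix of order $n+1$ with entries

$$G_{ab}=\frac1{\lambda_a\lambda_b}\int_0^1\langle M(x_a(s))v_{aa}(s),v'_{ab}(s)\rangle\,ds.$$

Its $b$th column is the image of $\Delta_b/\lambda_b\in\mathbb R^n$ under a fixed linear map, so $G$ is singular. We now estimate its entries.

*Case $a<b$.* With $v_{ab}$ in place of $v'_{ab}$, the integral equals $\langle\nabla h(p'_a)-\nabla h(p_a),\Delta_b\rangle$. By (4) and (10), this is at most $12\varepsilon\lambda_a\lambda_b$ in absolute value. For $i\in Z$ we have $t_i(x_a(s))\ge t_i(p_b)\ge|\langle\nabla t_i,\Delta_b\rangle|$, so $\|v''_{ab}\|\lesssim\varepsilon\lambda_b$. Thus $|G_{ab}|\lesssim\varepsilon$.

*Case $a>b$.* For $i\notin Z$ we have $t_i(x_a(s))\ge\frac12\max\{t_i(p_b),t_i(p'_b)\}$. By (11), $\|v'_{ab}\|\lesssim\lambda_b$. Thus $|G_{ab}|\lesssim1$.

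*Case $a=b$.* Taylor's formula and (12) give

$$\frac{\lambda_a^2}4\le D(p'_a,p_a)\le\kappa\int_0^1(1-s)\|v_{aa}\|^2ds\le\kappa\int_0^1\|v'_{aa}\|^2ds+O(\varepsilon^2\lambda_a^2).$$

By (12) also $\int_0^1\|v'_{aa}\|\|v''_{aa}\|\,ds\lesssim\varepsilon\lambda_a^2$. Thus $G_{aa}\ge1/(4\kappa^2)-O(\varepsilon)$.

For small $\varepsilon$, the lower triangular part of $G$ therefore has an inverse bounded independently of $\varepsilon$, and the rest of $G$ is $O(\varepsilon)$. So $G$ is invertible when $\varepsilon$ is small enough, a contradiction. □

## 3 The problem

The following assumption on (VOP) is in force from now on. Here $C^*$ is the positive polar cone of $C$.

**Assumption A.** $F:\Omega\to\mathbb R^m$, and $\langle F(\cdot),z\rangle$ is convex and lower semicontinuous on $\Omega$ for every $z\in C^*$.

The positive results need a geometric assumption. The position of the origin in it is only a normalization.

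**Assumption G.** $\Omega$ is compact and $0\in\operatorname{int}\Omega$. There are affine functions $t_1,\dots,t_r$ ($r\ge0$), nonnegative on $\Omega$ and with $t_i(0)=1$, and constants $c>0$, $q\ge1$, such that

$$\max\{\operatorname{dist}(\sigma+u,\Omega),\operatorname{dist}(\sigma-u,\Omega)\}\ge c\|u\|^q\qquad(\sigma\in\Sigma,\ \|u\|\le\operatorname{diam}\Omega),\tag{13}$$

where $\Sigma$ is the closure of $\{\sigma\in\partial\Omega:t_i(\sigma)>0\ \forall i\}$.

Part (i) below is a local form of a theorem of Klee (1959).

**Proposition 3.1** (i) *If $\mathcal R(x)$ is closed at every non-extreme point $x\in\Omega$, then $\Omega$ is polyhedral near every such point.*

(ii) *If $\Omega$ is compact, semialgebraic and polyhedral near every non-extreme point, and $0\in\operatorname{int}\Omega$, then Assumption G holds.*

**Proof.** (i) A convex set whose cone of feasible directions at $x$ is generated by finitely many vectors $v_i$ is polyhedral near $x$. Indeed, it lies between a polytope $\operatorname{conv}\{x,x+sv_i\}$ and the translated cone, and these agree near $x$.

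We show that $\mathcal R(x)$ is polyhedral for non-extreme $x$, by downward induction on the dimension of its lineality space $L$. The case $L=\mathbb R^n$ is trivial. Let $v\in\mathcal R(x)\setminus L$. For small $s>0$, the point $x+sv$ is non-extreme, and $\mathcal R(x+sv)=\mathcal R(x)+\mathbb Rv$ is polyhedral by induction. This is also the cone of feasible directions of $\mathcal R(x)$ at $v$, so $\mathcal R(x)$ is polyhedral near $v$. A compact base of the pointed closed cone $\mathcal R(x)\cap L^\perp$ is thus polyhedral near each of its points. Hence it is a polytope.

(ii) Some nonzero polynomial vanishes on $\partial\Omega$, and the affine equation of each $(n-1)$-dimensional face divides it. So there are finitely many such faces. Let $t_1,\dots,t_r$ be their normalized equations. Near a non-extreme boundary point, $\partial\Omega$ is covered by these faces. Therefore the compact semialgebraic set $\Sigma$ consists of extreme points.

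The left side of (13) is then a continuous semialgebraic function of $(\sigma,u)$, on a compact semialgebraic set, which vanishes only where $\|u\|$ does. The Łojasiewicz inequality (Bochnak et al., 1998; Corollary 2.6.7) says that such a function dominates a multiple of a power of $\|u\|$. This is (13). □

In the rest of this section Assumption G holds, $B$ is a self-concordant barrier for $\Omega$, and $h$ is given by (2) with $0<\alpha<1$. Implicit constants depend only on $\Omega$, $B$, $\alpha$ and the data of Assumption G.

For $x\in\Omega$ and $0<\tau\le1$ put $|v|_{x,\tau}=\|v\|_{(1-\tau)x}$. By (B1) and (B2),

$$\|v\|_{\lambda y+(1-\lambda)y'}\le3\nu\lambda^{-1}\|v\|_y\qquad(y\in\operatorname{int}\Omega,\ y'\in\Omega,\ 0<\lambda\le1).$$

Applying this on the segment $[0,x]$, and using the boundedness of $\Omega$, we get

$$\|v\|\lesssim|v|_{x,\tau}\lesssim\frac{\|v\|}\tau,\qquad|v|_{x,\tau'}\lesssim|v|_{x,\tau}\lesssim\frac{\tau'}\tau|v|_{x,\tau'}\quad(\tau\le\tau').\tag{14}$$

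**Proposition 3.2** *The function $h$ is a kernel for $\Omega$.*

**Proof.** By (B3) and (14), $|B((1-\tau)x)-B(0)|\lesssim\log(1/\tau)$ on $\Omega$. So $h$ is finite and continuous on $\Omega$. On the interior it is $C^2$, with

$$\langle\nabla^2h(x)v,v\rangle=\int_0^1\tau^{\alpha-1}(1-\tau)^2|v|_{x,\tau}^2\,d\tau.\tag{15}$$

Keeping only the range $[\tau,2\tau]$ of the integral and using (14), we obtain

$$\langle\nabla^2h(x)v,v\rangle\gtrsim\tau^\alpha|v|^2_{x,\tau}\qquad(0<\tau\le1/4).\tag{16}$$

This gives strict convexity. Let $\bar x\in\partial\Omega$. By (B1) and (16) with $\tau=s$, the second derivative of $s\mapsto h((1-s)\bar x)$ is $\gtrsim s^{\alpha-2}$ near $0$, which is not integrable. So $h$ has no subgradient at $\bar x$, and therefore $\|\nabla h(x)\|\to\infty$ as $x\to\bar x$. □

We partition $\operatorname{int}\Omega$ into the shells

$$S_j=\{x\in\operatorname{int}\Omega:2^{-j-1}<\min\{1,\operatorname{dist}(x,\Sigma)\}\le2^{-j}\},\qquad j\ge0.$$

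If $\Sigma=\emptyset$, only $S_0$ is nonempty. With small constants $c_0,c_1\in(0,1/8]$, put $\tau_j=c_02^{-qj}$ and define the *cell* of $p\in S_j$ by

$$U(p)=\{x\in\operatorname{int}\Omega:|x-p|_{p,\tau_j}<c_1\}.$$

The next result shows that, inside a cell, only the flat part of the boundary makes $h$ singular.

**Proposition 3.3** *If $c_0$ and $c_1$ are small enough, there is $\kappa$ such that (9) holds on every cell $U(p)$, with a matrix $Q$ depending on $p$.*

**Proof.** Let $p\in S_j$. We first claim that

$$|y-p|_{p,\tau_j}\le1/2\ \text{ and }\ t_i(y)\ge0\ \ \forall i\quad\Longrightarrow\quad y\in\Omega.\tag{17}$$

Otherwise $[p,y]$ leaves $\Omega$ at a point $\sigma\ne y$ where all $t_i$ are positive. Then $\sigma\in\Sigma$, and $u=\sigma-p$ has $\|u\|>2^{-j-1}$. Since $\sigma-u\in\Omega$, (13) gives $\operatorname{dist}(p+2u,\Omega)\ge c2^{-q(j+1)}$. But $(1-\tau_j)(p+2u)\in\Omega$ by (B1), so this distance is at most $2\tau_j\operatorname{diam}\Omega$. For small $c_0$ this is a contradiction.

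Define $Q$ by $\langle Qv,v\rangle=\int_{\tau_j}^1\tau^{\alpha-1}(1-\tau)^2|v|^2_{p,\tau}\,d\tau$. As in (16), $\langle Qv,v\rangle\gtrsim\tau_j^\alpha|v|^2_{p,\tau_j}$. Let $x\in U(p)$. For small $c_1$, (14) and (B1) give $|v|_{x,\tau}\asymp|v|_{p,\tau}$ for all $\tau\ge\tau_j$. So the part of (15) over $[\tau_j,1]$ is $\asymp\langle Qv,v\rangle$.

For $\tau\le\tau_j$ we claim that

$$|v|_{x,\tau}\lesssim|v|_{p,\tau_j}+\sum_i\frac{|\langle\nabla t_i,v\rangle|}{t_i(x)+\tau}.\tag{18}$$

Put $y=(1-\tau)x$, so that $t_i(y)=(1-\tau)t_i(x)+\tau$. By (14) there is a constant $c_2>0$ such that $|y-p|_{p,\tau_j}\le1/4$ when $\tau\le c_2\tau_j$. For such $\tau$, (17) gives $y\pm v\in\Omega$ whenever $|v|_{p,\tau_j}\le1/4$ and $|\langle\nabla t_i,v\rangle|\le t_i(y)$ for all $i$. Then (B2) yields (18). For $c_2\tau_j\le\tau\le\tau_j$, (18) follows from (14).

In the other direction, (B1) gives $|v|_{x,\tau}\ge|\langle\nabla t_i,v\rangle|/(t_i(x)+\tau)$ for all $\tau$ and $i$. Finally, $\int_0^{1/2}\tau^{\alpha-1}(t+\tau)^{-2}d\tau\asymp t^{\alpha-2}$ for bounded $t>0$. Inserting these estimates in (15) proves (9). □

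**Proposition 3.4** *Let $\alpha<1/((n+1)q^2)$ and $R\ge1$. Every self-contracted sequence of radius at most $R$ satisfies $\sum_k\|x^{k+1}-x^k\|\lesssim R^{2n+2}$.*

**Proof.** *Step 1: comparison with the Euclidean norm.* Let $g_j(x)=B((1-\tau_j)x)$, and let $D_j$ be its Bregman distance. By (B3) and (14), $\|\nabla g_j\|\lesssim1/\tau_j$ on $\Omega$. By (B1), convexity and (16),

$$\min\{|b-x|_{x,\tau_j},|b-x|^2_{x,\tau_j}\}\lesssim D_j(b,x)\lesssim\tau_j^{-\alpha}D(b,x)\qquad(b,x\in\operatorname{int}\Omega).\tag{19}$$

For $x\in S_j$ we have $\|v\|\lesssim2^{-j/q}|v|_{x,\tau_j}$. For $j=0$ this is (14). For $j\ge1$, the point $y=(1-\tau_j)x$ is within $O(2^{-j})$ of some $\sigma\in\Sigma$. If $\|v\|_y=1$, then $y\pm v\in\Omega$, so (13) gives $\|v\|^q\lesssim2^{-j}$.

Put $\omega_j=2^{-j/q}\tau_j^{-\alpha}$, which decreases with $j$. From (19) we conclude that

$$\|b-x\|\lesssim\omega_jR\sqrt{D(b,x)}\qquad\text{if }x\in S_j\text{ and }D(b,x)\le R^2.\tag{20}$$

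*Step 2: few cells are needed.* Go through the terms of the sequence that lie in $S_j$, in order. Declare a term a *centre* if it lies in the cell of no earlier centre. Let $p_1,\dots,p_M$ be the centres, and put $E=\tau_j^{-\alpha}R^2\ge1$. By (19),

$$1\lesssim D_j(p_l,p_k)\lesssim E\qquad(k<l).$$

We claim that $M\lesssim(j+1)E^n$. Consider the decreasing symmetric convex bodies

$$K_k=\operatorname{conv}\{p_l-p_{l'}:l,l'\ge k\}+\tau_j\mathbb B.$$

By (4) applied to $g_j$, for $k<k'$ the linear form $\nabla g_j(p_{k'})-\nabla g_j(p_k)$ is $O(E)$ on $K_{k'}$.

Since $\tau_j^n\lesssim\operatorname{vol}K_k\lesssim1$, the indices split into $O(j+1)$ groups in each of which the volume varies by a factor at most $2$. Fix a group, let $K_*$ be its last body, and let $\|\cdot\|_*$ be the norm with unit ball $K_*$.

Every body of the group lies in a multiple of $K_*$ depending only on $n$. To see this, normalize $K_*$ by John's theorem so that $\mathbb B\subset K_*\subset\sqrt n\,\mathbb B$, and note that $\operatorname{vol}\operatorname{conv}(\mathbb B\cup\{v\})\gtrsim\|v\|$. So for $k<k'$ in the group we have $\|p_{k'}-p_k\|_*\lesssim1$, while

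$$1\lesssim D_j(p_{k'},p_k)\le\langle\nabla g_j(p_{k'})-\nabla g_j(p_k),p_{k'}-p_k\rangle\lesssim E\|p_{k'}-p_k\|_*.$$

By volume packing the group has $O(E^n)$ elements. This proves the claim.

*Step 3: summation.* Assign each index $k$ with $x^k\in S_j$ to the first centre in $S_j$ whose cell contains $x^k$. This partitions the indices into classes. By Propositions 2.1 and 3.3, the sum of $d$ over consecutive members of any class is $O(R)$.

Let $x^k\in S_j$ and $x^{k+1}\in S_{j'}$. If $j\le j'$, let $l$ be the next member of the class of $k$. By (20) and the monotonicity of $d$,

$$\|x^{k+1}-x^k\|\le\|x^l-x^k\|+\|x^l-x^{k+1}\|\lesssim\omega_jR\,d(k,l).$$

If $j>j'$, let $l$ be the previous member of the class of $k+1$. Then

$$\|x^{k+1}-x^k\|\lesssim\omega_jR\,d(k,k+1)\le\omega_{j'}R\,d(l,k+1).$$

If the required $l$ does not exist, (20) gives the same bounds with $R$ in place of $d$. This happens at most twice per class, and each pair of consecutive members of a class is used at most twice. So a class in $S_j$ contributes $O(\omega_jR^2)$. By Step 2,

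$$\sum_k\|x^{k+1}-x^k\|\lesssim R^{2n+2}\sum_{j\ge0}(j+1)\,2^{j(\alpha q(n+1)-1/q)},$$

and the series converges by the choice of $\alpha$. □

## 4 An exact interior proximal method (EIPM)

By (EIPM) we mean recursion (1), with $x^0\in\operatorname{int}\Omega$, parameters $0<\beta_k\le\tilde\beta$, and unit vectors $e_k\in\operatorname{int}C$. Any weakly efficient point of the subproblem may be selected.

**Proposition 4.1** *For any kernel, (EIPM) is well defined and stays in $\operatorname{int}\Omega$. There are unit vectors $z_k\in C^*$ such that*

$$D(b,x^{k+1})\le D(b,x^k)-\frac{\langle F(x^{k+1})-F(b),z_k\rangle}{\beta_k\langle e_k,z_k\rangle}\qquad\forall\,b\in\Omega_k.\tag{21}$$

*Every finite part of the sequence is self-contracted with zero defects.*

**Proof.** We argue as in (Villacorta and Oliveira, 2009). By the scalarization theorem (Luc, 1989), the weakly efficient points in (1) are the minimizers over $\Omega_k$ of the functions $\langle F,z\rangle+\beta_k\langle e_k,z\rangle D(\cdot,x^k)$, where $z\in C^*$ and $\|z\|=1$. Such minimizers exist by coercivity. They are interior, since at a boundary point the derivative of $h$ towards $x^k$ is $-\infty$ (Rockafellar, 1970; Lemma 26.2). The optimality condition and (3) give (21).

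For $l\ge k+1$ we have $F(x^l)\preceq F(x^{k+1})$, so (21) gives $D(x^l,x^{k+1})\le D(x^l,x^k)$. □

**Theorem 4.1** *Let Assumption G hold, let $B$ be any self-concordant barrier for $\Omega$, and let $h$ be given by (2) with $0<\alpha<1/((n+1)q^2)$. Then every sequence generated by (EIPM) converges to a weakly efficient solution of (VOP), and*

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le\Gamma\Big(1+\max_{b\in\Omega}D(b,x^0)\Big)^{n+1},$$

*where $\Gamma$ depends only on $\Omega$ and $h$.*

**Proof.** The bound follows from Propositions 3.4 and 4.1. Hence $x^k$ converges to some $\hat x\in\Omega$, and lower semicontinuity gives $F(\hat x)\preceq F(x^k)$ for all $k$.

Suppose that $F(b)\prec F(\hat x)$ for some $b\in\Omega$. Then $b\in\Omega_k$ for all $k$, and

$$\langle F(x^{k+1})-F(b),z_k\rangle\ge\operatorname{dist}(F(\hat x)-F(b),\mathbb R^m\setminus C)>0.$$

Since $\beta_k\langle e_k,z_k\rangle\le\tilde\beta$, (21) forces $D(b,x^k)\to-\infty$, which is impossible. □

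We turn to the converse. Near a curved boundary a point can approach $\bar x$ while its Bregman distance to $\bar x$ stays positive (Pauwels, 2023). We show that nested projections can carry this distance arbitrarily close to $\bar x$, and then spend it on oscillations along a boundary segment.

**Proposition 4.2** *Let $h$ be any kernel, and suppose that $\mathcal R(x)$ is not closed at some non-extreme point. Then there are $\bar x\in\partial\Omega$ and $\ell_0>0$ with the following property. For every $p_0\in\operatorname{int}\Omega$ and every neighbourhood $\mathcal N$ of $\bar x$, there are compact convex sets $\mathcal N\supset K_1\supset\dots\supset K_M\ni\bar x$, all meeting $\operatorname{int}\Omega$, such that the points $p_i=\Pi_{K_i}p_{i-1}$ satisfy $\sum_{i=1}^{M-1}\|p_{i+1}-p_i\|>\ell_0$.*

**Proof.** *Step 1: coordinates.* The given point lies in an open segment of $\Omega$, along which $\mathcal R$ is constant. Let $\bar x$ be a point of the segment where the restriction of $h$ to it is differentiable. Translate so that $\bar x=0$, and choose $u_1\ne0$ along the segment with $\pm u_1\in\Omega$. Subtracting an affine function from $h$, we may assume that $0\le h(su_1)=o(|s|)$ as $s\to0$, with $h(0)=0$.

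Take $u_2\in\overline{\mathcal R(0)}\setminus\mathcal R(0)$ and $u_3\in\operatorname{int}\Omega$. A linear form supporting $\overline{\mathcal R(0)}$ at $u_2$ vanishes at $u_1$ and $u_2$ but not at $u_3$. Also $u_2\notin\mathbb Ru_1$. So $u_1,u_2,u_3$ form a basis of a subspace $V$, with coordinates $\xi_1,\xi_2,\xi_3$, and $\xi_3\ge0$ on $\Omega\cap V$. No point of $\Omega\cap V$ has $\xi_3=0<\xi_2$, since otherwise $u_2\in\mathcal R(0)$.

For $0\le a\le1$ and $\tau>0$ put

$$K(a,\tau)=\{b\in\Omega\cap V:|\xi_1(b)|\le a,\ \xi_3(b)\le\tau\xi_2(b)\}.$$

These sets meet $\operatorname{int}\Omega$, because $u_2+\tau u_3\in\operatorname{int}\mathcal R(0)$. They decrease to $[-au_1,au_1]$ as $\tau\downarrow0$, and to $\{0\}$ as $a,\tau\downarrow0$. Being closed and convex, they eventually lie in any neighbourhood of these limits. Fix $a_0,\tau_0>0$ such that $K(a_0,\tau_0)$ is compact and contained in $\mathcal N$. All sets below lie in it.

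Put $\rho(x)=D(0,x)$ and $\eta(x)=\langle\nabla h(x),u_1\rangle$. Let $x^+$ be the projection of $x\in V\cap\operatorname{int}\Omega$ onto a set $\{b\in\Omega\cap V:g_i(b)\ge0\ \forall i\}$, with finitely many affine $g_i$. There are multipliers $\mu_i\ge0$ with $\mu_ig_i(x^+)=0$ and

$$\langle\nabla h(x^+)-\nabla h(x),b-x^+\rangle=\sum_i\mu_ig_i(b)\qquad\forall\,b\in V.\tag{22}$$

With (3), this gives

$$\rho(x)-\rho(x^+)=D(x^+,x)+\sum_i\mu_ig_i(0),\qquad\eta(x^+)-\eta(x)=\sum_i\mu_i[g_i(u_1)-g_i(0)].\tag{23}$$

All our sets contain $0$, so $\rho$ never increases.

*Step 2: sweeps.* Let $\tau'<\tau$, and let $P$ be $V$ or a half-space of $V$ containing $K(a,\tau')$. A *sweep* starts at a point $x_*\in K(a,\tau)\cap P\cap\operatorname{int}\Omega$ and projects successively onto $K(a,s)\cap P$, where $s$ runs through a grid of mesh $\theta$ from $\tau$ down to $\tau'$. Its *cost* is the sum of $D(x^+,x)$ over its steps.

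The cost tends to $0$ with $\theta$. Indeed, let $\mu_0$ be the multiplier of $s\xi_2-\xi_3$. Taking $b=x$ in (22) gives $D(x^+,x)\le\mu_0\theta\,\xi_2(x)$. Now fix $b\in K(0,\tau'/2)\cap\operatorname{int}\Omega$, so that $\xi_2(b)>0$. By (3) and (22), $D(b,x)-D(b,x^+)\ge\mu_0\tau'\xi_2(b)/2$. Hence the sum of the $\mu_0$ over the sweep is at most $2D(b,x_*)/(\tau'\xi_2(b))$, independently of $\theta$.

*Step 3: approaching the origin.* Project $p_0$ onto $K(0,\tau_0)$, and let $\rho_0>0$ be the value of $\rho$ at the projection. For $x\in\operatorname{int}\Omega$ and $0<s\le1$, convexity gives

$$\pm\eta(x)\le\rho(x)+h(x)+\frac{h(x+s(\pm u_1-x))-h(x)}s.$$

Choose $s$ with $h(\pm su_1)<s\rho_0$. By continuity of $h$ there are positive $a_1<a_0$ and $\tau_1<\tau_0$ such that

$$|\eta(x)|\le\rho(x)+\rho_0\qquad\text{on }K(a_1,\tau_1)\cap\operatorname{int}\Omega.\tag{24}$$

Sweep through the sets $K(0,\cdot)$ from $\tau_0$ to $\tau_1$ at cost less than $\rho_0/4$. All constraints vanish at $0$, so by (23) the final value of $\rho$ lies in $(3\rho_0/4,\rho_0]$.

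Now repeat these finitely many projections from $p_0$, with $K(a,\cdot)$ in place of $K(0,\cdot)$. These are the first sets $K_i$. By Lemma 2.2 we can fix $a>0$ so small that the final value of $\rho$ lies in $(\rho_0/2,2\rho_0)$, that $a\le\min\{a_1,1/640\}$, and that $h(\pm au_1)<\rho_0a$. From here on $|\eta|\le3\rho_0$, by (24).

Next perform a *preliminary sweep*, of cost at most $\rho_0a$, down to a value $\tau$ for which $|h|\le\rho_0a$ on $K(a,\tau)$.

*Step 4: rounds.* A round starts at a point $x$ of the current set $K(a,\tau)$ with $\rho:=\rho(x)\ge\rho_0/4$. We describe it for $\xi_1(x)\le0$; otherwise reverse the sign of $u_1$.

The linear form $G(b)=\langle\nabla h(x),b\rangle-\eta(x)\xi_1(b)$ on $V$ vanishes at $u_1$. Since $D(b,x)=h(b)+\rho-\eta(x)\xi_1(b)-G(b)$, we have

$$|D(b,x)-\rho+G(b)|\le4\rho_0a\qquad\text{on }K(a,\tau).\tag{25}$$

In particular $G\le\rho(1+16a)$ there, and $G(x)\ge\rho-4\rho_0a$. Define

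$$g=\xi_1+2a-\frac{5a}{2\rho}G.$$

On $K(a,\tau)$, the inequality $g\le0$ implies $\xi_1\le a/2+40a^2\le3a/4$.

Let $x'$ be the projection of $x$ onto $K(a,\tau)\cap\{g\ge0\}$. This set contains the interior point $b=(1-s)x+su_1$ with $\xi_1(b)=a$, for which $s\le2a$. As $G(b)=(1-s)G(x)\ge\rho-8\rho_0a$, (25) gives

$$D(x',x)\le D(b,x)\le12\rho_0a.$$

By (25) again, $G(x')\ge\rho(1-64a)$. Since $g(x')\ge0$, we get $\xi_1(x')\ge a/2-160a^2\ge a/4$.

The function $g$ is positive on $[-au_1,au_1]$, hence on $K(a,\tau')$ for some $\tau'<\tau$. We finish the round with a sweep down to $\tau'$, with $P=\{g\ge0\}$ and cost at most $\rho_0a$. The current set is then $K(a,\tau')$.

*Step 5: the decrease of $\rho$.* Let $\ell\ge a/4$ be the total variation of $\xi_1$ during the round. Apart from the homogeneous constraint $s\xi_2-\xi_3$, which contributes to neither sum in (23), the constraints are $a+\xi_1$, $g$ and $a-\xi_1$. Their values at $0$ are at most $2a$. The first two have slope $1$ along $u_1$ and are active only where $\xi_1\le3a/4$. The third has slope $-1$ and is active only where $\xi_1=a$. So at each step (23) gives

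$$\rho(x)-\rho(x^+)\le D(x^+,x)+2a|\eta(x^+)-\eta(x)|.$$

Moreover, the nonzero increments of $\eta$ change sign at most $4\ell/a$ times. Since $|\eta|\le3\rho_0$, the total variation of $\eta$ is at most $6\rho_0(1+4\ell/a)$. Thus the round lowers $\rho$ by at most

$$13\rho_0a+12\rho_0a(1+4\ell/a)\le148\rho_0\ell.$$

In the same way, the preliminary sweep lowers $\rho$ by at most $13\rho_0a+48\rho_0\ell'$, where $\ell'$ is its variation of $\xi_1$.

Let $\Lambda$ be the variation of $\xi_1$ accumulated since the start of the preliminary sweep. As long as $\Lambda\le10^{-3}$, we have

$$\rho\ge\rho_0\Big(\frac12-\frac{13}{640}-\frac{148}{1000}\Big)>\frac{\rho_0}4,$$

so another round is possible. Each round adds at least $a/4$ to $\Lambda$, so $\Lambda>10^{-3}$ after finitely many rounds. The proposition follows with $\ell_0=10^{-3}/\|\xi_1\|$. □

**Theorem 4.2** *Let $\Omega$ be a closed convex set with nonempty interior that is not polyhedral near some non-extreme point. Let $h$ be any kernel and $x^0\in\operatorname{int}\Omega$. Then there are a convex $1$-Lipschitz function $f:\mathbb R^n\to\mathbb R$ and parameters $\beta_k\in(0,1]$ such that the sequence generated by (EIPM), with $C=\mathbb R_+$ and $F=f$, converges to a minimizer of $f$ and has infinite length.*

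**Proof.** By Proposition 3.1(i), Proposition 4.2 applies. Write $v_k=\nabla h(x^{k-1})-\nabla h(x^k)$. We build a sequence in stages so that

$$\langle v_k,x^l-x^k\rangle<0\quad(l>k\ge1),\qquad\langle v_k,\bar x-x^k\rangle<0\quad(k\ge1).\tag{26}$$

Suppose that $x^0,\dots,x^k$ have been built before stage $s\ge1$. Choose an open ball $\mathcal N$ about $\bar x$, of radius at most $1/s$, which omits $x^k$ and on which $\langle v_i,\cdot-x^i\rangle<0$ for $1\le i\le k$. Take $K_1,\dots,K_M$ from Proposition 4.2 with $p_0=x^k$. Put $K'_i=K_i+(\varepsilon/i)\mathbb B$ and $x^{k+i}=\Pi_{K'_i}x^{k+i-1}$. For small $\varepsilon>0$ we have $K'_1\subset\mathcal N$, and by Lemma 2.2 the new points have length greater than $\ell_0$.

Since $K'_{i+1}\subset\operatorname{int}K'_i$, induction shows that $x^{k+i-1}\notin K'_i$, that $v_{k+i}\ne0$, and that $x^{k+i}\in\partial K'_i$. So (5) is strict on $\operatorname{int}K'_i$, and (26) is preserved. The resulting sequence tends to $\bar x$ and has infinite length.

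By (26), $\gamma_k=-\sup_{l>k}\langle v_k,x^l-x^k\rangle$ is positive. Put $f_k(x)=\beta_{k-1}(\gamma_k+\langle v_k,x-x^k\rangle)$. Choose $\beta_{k-1}\in(0,1]$ successively, so small that $\beta_{k-1}\|v_k\|\le1$ and $f_k(x^l)\le f_l(x^l)$ for $1\le l<k$. Let

$$f=\max\Big\{0,\ \sup_{k\ge1}f_k\Big\}.$$

Each $f_k$ is nonpositive at $\bar x$ and at $x^l$ for $l>k$. So $f$ is convex and $1$-Lipschitz, $f(\bar x)=0=\min f$, and $f(x^k)=f_k(x^k)$. Hence $\beta_{k-1}v_k\in\partial f(x^k)$. This means that $x^k$ is the minimizer of $f+\beta_{k-1}D(\cdot,x^{k-1})$ on $\Omega$. In particular $x^k\in\Omega_{k-1}$, so (1) holds. □

Say that a kernel has the *finite length property* if every bounded sequence generated by (EIPM) has finite length, for all $m$, $C$, $F$, $\beta_k$ and $e_k$ as above.

**Theorem 4.3** *Let $\Omega$ be a compact semialgebraic convex set with $0\in\operatorname{int}\Omega$. The following are equivalent.*

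(a) *Some kernel for $\Omega$ has the finite length property.*

(b) *$\Omega$ is polyhedral near each of its non-extreme points.*

(c) *For every self-concordant barrier $B$ of $\Omega$ and every sufficiently small $\alpha>0$, the kernel (2) satisfies the conclusion of Theorem 4.1.*

**Proof.** Theorem 4.2 gives (a)⇒(b). Proposition 3.1(ii) and Theorem 4.1 give (b)⇒(c). Clearly (c)⇒(a). □

**Corollary 4.1** *A closed convex cone with nonempty interior admits a kernel with the finite length property if and only if it is polyhedral.*

**Proof.** Nonzero points of a cone are non-extreme. If such a kernel exists, Theorem 4.2 shows that the cone is polyhedral near all of them. It is then polyhedral, by the compact base argument in Proposition 3.1(i).

Conversely, let the cone be $\{t_i\ge0\ \forall i\}$ with finitely many nonzero linear forms $t_i$. Apply Propositions 2.1 and 4.1 to $h=\|x\|^2-\sum_i\sqrt{t_i}$ with $U=\operatorname{int}\Omega$, and use $D(b,x)\ge\|b-x\|^2$. □

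**Remark 4.1** Condition (b) holds when $\Omega$ is the intersection of a strictly convex body with a polyhedron, because non-extreme points are interior to the body. It also holds for every planar convex body. It fails for the positive semidefinite matrices of trace one and order at least three: at $\operatorname{diag}(\frac12,\frac12,0,\dots,0)$, the direction $E_{13}+E_{31}$ is tangent but not feasible.

**Remark 4.2** The parameters in Theorem 4.2 may tend to zero, as (EIPM) permits. We do not prove that theorem for constant $\beta_k$. Nor do we decide whether (b) suffices for compact sets that are not semialgebraic and violate Assumption G.

## 5 An inexact interior proximal method (IIPM)

In the inexact method of Villacorta and Oliveira (2009), unit vectors $z_k\in C^*$ are prescribed. For a Bregman distance, its iterates $x^{k+1}\in\operatorname{int}\Omega$ satisfy

$$w^{k+1}\in\partial_{\varepsilon_k}\big(\langle F(\cdot),z_k\rangle+I_{\Omega_k}\big)(x^{k+1})+\beta_k\langle e_k,z_k\rangle\big(\nabla h(x^{k+1})-\nabla h(x^k)\big),\tag{27}$$

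where $I_{\Omega_k}$ is the indicator function and $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. The error is measured by

$$\delta_k=\frac{\max\{\|w^{k+1}\|,\varepsilon_k\}}{\beta_k\langle e_k,z_k\rangle}.$$

**Theorem 5.1** *Let $\Omega$ and $h$ be as in Theorem 4.1, and suppose that $\sum_k\sqrt{\delta_k}<\infty$. Then every sequence satisfying (27) converges to a weakly efficient solution of (VOP), and*

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le\Gamma'\Big(1+\max_{b\in\Omega}\sqrt{D(b,x^0)}+\sum_{k\ge0}\sqrt{\delta_k}\Big)^{2n+2},$$

*where $\Gamma'$ depends only on $\Omega$ and $h$.*

**Proof.** Inclusion (27) forces $x^{k+1}\in\Omega_k$. The $\varepsilon_k$-subgradient inequality and (3) give (21) with the extra term $(1+\operatorname{diam}\Omega)\delta_k$ on the right. So every finite part of the sequence is self-contracted with defects

$$A_k=\sum_{i<k}\sqrt{(1+\operatorname{diam}\Omega)\delta_i}.$$

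Since $d(k,l)\le d(0,l)$, Proposition 3.4 gives the bound. As $\sum_k\delta_k<\infty$, weak efficiency of the limit follows as in Theorem 4.1. □

**Remark 5.1** The square root cannot be replaced by a higher power. Take $\Omega=[-1,1]$, $F(x)=x^2$, $\beta_k=1$ and $w^k=0$. The sequence $x^k=(-1)^k/(k+2)$ satisfies (27) with $\varepsilon_k=O(k^{-2})$, and its length is infinite.
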